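\documentclass[]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Imn}{Im}
\DeclareMathOperator{\Rem}{Re}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[]{Optimal Moduli of Stability in Fourier Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Phase Retrieval, Stability, Fourier Restriction, Floating Body}
\subjclass[2020]{42B10, 45Q05, 52A20}

\begin{abstract}
Steinerberger proved that, for $1 \leq p < 2$,
$$ \|f-g\|_{L^2(\R^n)} \leq 2\, \| |\widehat f| - |\widehat g| \|_{L^2(\R^n)} + h_f\left(\|f-g\|_{L^p(\R^n)}\right) + 2J,$$
where $J$ measures the part of $\widehat g$ that is out of phase with $\widehat f$, and suggested that this may be optimal up to constants. We replace $h_f$ by a smaller function which sees the curvature of the level sets of $|\widehat f|$. The new estimate holds for all $0<p<2$ and has a companion without $J$ for every $f \in L^2$. It is optimal up to constants for large classes of functions, including every $f$ whose Fourier transform is log-concave and either radial or defined on the plane. For $p=1$ the original estimate turns out to be the best one that depends only on the distribution of $|\widehat f|$. For Bochner--Riesz kernels, however, it is off by a power unless $n=p=1$.
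\end{abstract}

\maketitle

\section{Introduction and Results}
\subsection{Introduction}
A diffraction experiment records the modulus of a Fourier transform and loses its phase. Fourier phase retrieval asks how much of $f$ is still determined by $|\widehat f|$. For compactly supported functions on the line, the ambiguities were classified long ago \cite{akut, hof, walther}. Stability is more delicate, since phase retrieval in infinite dimensions is never uniformly Lipschitz stable \cite{al, cahill}. One therefore either restricts the class of functions (see \cite{xia} for a recent example) or assumes some a priori information. We refer to \cite{grohs} for a survey.

Our a priori information will be that $f-g$ is small in $L^p$ for some $p<2$. We use $\widehat f(\xi) = \int f(x) e^{-2\pi i x\cdot \xi}dx$, write $\|\cdot\|_p$ for the norm of $L^p(\R^n)$, and let $1/p+1/p'=1$. For $f,g \in L^2(\R^n)$ we abbreviate
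$$ D = \| |\widehat f| - |\widehat g| \|_2 \qquad \mbox{and} \qquad J = \left\| \Imn \overline{\widehat f}\, |\widehat f|^{-1} \widehat g \right\|_2,$$
where the last function is taken to be $0$ wherever $\widehat f = 0$.

\begin{thm}[Steinerberger \cite{stein}] Let $1 \leq p<2$, $f \in L^p \cap L^2$ and $g \in L^1 \cap L^2$. Then
\begin{equation} \label{old}
\|f-g\|_2 \leq 2D + 2J + h_f(\|f-g\|_p),
\end{equation}
where
$$ h_f(x) = \left( 8 \int_{|\widehat f| \leq 10x} |\widehat f|^2 \right)^{1/2} + x \cdot 1_{p>1}.$$
\end{thm}

(In the statement of that theorem $J$ is squared; its proof and its corollaries give the first power.) The abstract of \cite{stein} raises the possibility that \eqref{old} is optimal up to constants. The closest later work we know is that of Railo \cite{railo}, who proved estimates without $J$ in Bessel potential spaces. In Lebesgue spaces his result reads
\begin{equation} \label{railo}
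\|f-g\|_2^2 \leq D^2 + c_{n,p} \, |\operatorname{supp} \widehat f \cap \operatorname{supp} \widehat g\,|^{\frac2p - 1} \|f-g\|_p^2,
\end{equation}
where $c_{n,p} \leq 1$ is the square of the Hausdorff--Young constant. This requires the common support to have finite measure. Railo asks whether the two approaches can be combined into something more general.

We answer the question of optimality and, in Lebesgue spaces, that of Railo. Both \eqref{old} and \eqref{railo} measure a set of frequencies by its volume. We show that one can use a Fourier restriction norm instead, which is much smaller for curved sets, and we prove matching lower bounds.

\section{The Result}
\subsection{The simplest case.}
Fix $0<p<2$ and a constant $A>1$. The best nondecreasing functions that can take the place of $h_f$, with and without the term $J$, are
\begin{align*}
\omega_f(x) &= \sup \left\{ \|f-g\|_2 - AD - AJ : g \in L^2,\ \|f-g\|_p \leq x \right\},\\
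\omega_f^*(x) &= \sup \left\{ \|f-g\|_2 - AD : g \in L^2,\ \|f-g\|_p \leq x \right\}.
\end{align*}
The case $A=2$ corresponds to \eqref{old}. We begin with two familiar functions. The symbol $\sim$ means that the ratio of the two sides stays between positive constants.

\begin{corollary} Let $n \geq 1$ and $1 \leq p<2$. The following hold as $x \to 0$.
\begin{enumerate}
\item If $\widehat f(\xi) = (1-|\xi|^2)_+^a$ with $a>0$, then
$$ \omega_f(x) \sim x^{\sigma}, \qquad \sigma = \frac{4a+n+1}{4a + 2(n+1)/p'}.$$
\item If $\widehat f(\xi) = e^{-\pi |\xi|^2}$, then
$$ \omega_f(x) \sim x \left(\log \frac1x\right)^{-\frac{2-p}{4p}} \qquad \mbox{and} \qquad \omega^*_f(x) \sim x \left(\log \frac1x\right)^{\frac{n(2-p)}{4p}}.$$
\end{enumerate}
\end{corollary}

The first function is the Bochner--Riesz kernel, which is integrable for $a>(n-1)/2$. For $p=1$ we have
$$ h_f(x) \sim x^{1+\frac{1}{2a}} \qquad \mbox{while} \qquad \omega_f(x) \sim x^{1+ \frac{n+1}{4a}}.$$
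For $p>1$ we have $h_f(x) \geq x$ while $\sigma>1$. Thus \eqref{old} loses a power unless $n=p=1$. For the Gaussian and $p=1$ one has $h_f(x) \sim x (\log 1/x)^{(n-2)/4}$, whereas the true rate does not depend on the dimension. There is also a gain, for a more elementary reason, when $f$ has finite smoothness.

\begin{corollary} Let $1 \leq p<2$, $k>n/2$ and $|\widehat f(\xi)| \leq (1+|\xi|)^{-k}$. For all $g \in L^2$,
$$ \|f-g\|_2 \leq \| |\widehat f| - |\widehat g| \|_2 + C_{n,k} \|f-g\|_p^{\frac{k-n/2}{k-n/p'}}.$$
The exponent cannot be increased, even if the first term is replaced by $AD+AJ$.
\end{corollary}

For this class \eqref{old} needs the term $J$ and gives the exponent $1-n/(2k)$ for every $p$.

\subsection{The General Result.}
We need a notion of size for a weight $w:\R^n \to [0,1]$. Call a pair of exponents $0 \leq q<2$, $1 \leq r \leq 2$ \emph{admissible} if
$$ \alpha := 1 - \frac{q}{r'} \geq \frac{1}{n+1}.$$
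(The lower bound only serves to keep constants uniform.) Let $R_{q,r}(w)$ be the best constant in the weighted restriction inequality
$$ \int_{\R^n} w^{2-q}\, |\widehat v|^q \, d\xi \leq R_{q,r}(w) \|v\|_r^q, \qquad v \in L^1 \cap L^2,$$
and define the \emph{effective volume}
$$ \vol(w) = \inf_{(q,r)~\mathrm{admissible}} R_{q,r}(w)^{1/\alpha}.$$
The choice $q=0$ shows that $\vol(w) \leq \int w^2$. To $f \in L^2$ and $\lambda>0$ we associate
$$ w_\lambda = \frac{|\widehat f|}{\lambda} \, 1_{|\widehat f| \leq \lambda} \qquad \mbox{and} \qquad w^*_\lambda = \min\left\{ \frac{|\widehat f|}{\lambda}, 1 \right\}.$$
With the convention $\sup \emptyset = 0$, we set
\begin{equation} \label{H}
H_f(x) = \sup \left\{ \lambda V^{1/2} : \ \lambda>0, \quad 0< V \leq \vol(w_\lambda), \quad \lambda V^{1-1/p} \leq x \right\}.
\end{equation}
We define $H_f^*$ in the same way using $w_\lambda^*$. Finally, we recall the weak norm $\|u\|_{p,\infty} = \sup_{s>0} s\, |\{|u|>s\}|^{1/p}$, which is at most $\|u\|_p$.

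\begin{theorem} Let $0<p<2$ and $A>1$. There is a constant $C = C(n,p,A)$ such that, for all $f,g \in L^2(\R^n)$ with $\varepsilon = \|f-g\|_{p,\infty} < \infty$,
\begin{align}
\|f-g\|_2 &\leq \max \left\{ A \sqrt{D^2+J^2},\ C H_f(C\varepsilon) \right\}, \label{main} \\
\|f-g\|_2 &\leq \max \left\{ A D,\ C H^*_f(C\varepsilon) \right\}. \label{mainstar}
\end{align}
\end{theorem}

No constant $A<1$ is possible, as $f=0$ already shows. To compare with \eqref{old}, let $\overline H_f \geq H_f$ and $\overline H{}^*_f \geq H_f^*$ be the explicit functions obtained by replacing $\vol(w)$ with $\int w^2$ in the definitions. Put $\gamma = 1/p-1/2>0$. The last constraint in \eqref{H} is equivalent to
\begin{equation} \label{gamma}
\lambda V^{1/2} \leq x V^{\gamma}.
\end{equation}
If $p=1$, or if $p>1$ and $V \geq 1$, it implies $\lambda \leq x$. If $V<1$, it implies $\lambda V^{1/2} \leq x$. Hence, for $1 \leq p<2$,
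$$ H_f(x) \leq \overline H_f(x) \leq \max \left\{ \left(\int_{|\widehat f| \leq x} |\widehat f|^2\right)^{1/2},\ x \cdot 1_{p>1} \right\} \leq h_f(x).$$
Moreover, $H_f(x) \leq H_f^*(x) \to 0$ as $x \to 0$ for every $f \in L^2$ and $0<p<2$. Indeed, the pairs defining $H_f^*$ satisfy $\lambda^2 V \leq \int \min\{|\widehat f|, \lambda\}^2 \leq \|f\|_2^2$. If $\lambda^2 V$ stayed away from $0$, then \eqref{gamma} would force $V \to \infty$, hence $\lambda \to 0$, and the integral would tend to $0$.

If one does not wish to exploit curvature, there are versions with explicit constants.

\begin{proposition} Let $1 \leq p<2$, $f,g \in L^2$ and $\varepsilon = \|f-g\|_p<\infty$. For every $\lambda>0$,
\begin{equation} \label{expl}
\|f-g\|_2 \leq D + \sqrt2 J + \left( 4 \int_{|\widehat f| \leq \lambda} |\widehat f|^2 + \lambda^{2-p'} \varepsilon^{p'} \right)^{1/2},
\end{equation}
where for $p=1$ we require $\lambda \geq \varepsilon$ and omit the last summand. For every set $Z$ of finite measure,
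\begin{equation} \label{explstar}
\|f-g\|_2^2 \leq \left( D + 2 \big\| \min\{|\widehat f|, |\widehat g|\} \big\|_{L^2(\R^n \setminus Z)} \right)^2 + c_{n,p} |Z|^{\frac2p-1} \varepsilon^2.
\end{equation}
\end{proposition}

With $\lambda = \varepsilon$, inequality \eqref{expl} improves \eqref{old} term by term. Taking $Z$ to be the common support in \eqref{explstar} gives \eqref{railo}.

We turn to optimality. Write $\Phi \preceq \Psi$ if $\Phi(x) \leq C \Psi(Cx)$ for all $x>0$, and $\Phi \asymp \Psi$ if this holds in both directions. Let $e_f(\lambda)$ be the supremum of the volumes of open ellipsoids on which $\lambda/2 \leq \widehat f \leq \lambda$. Let $E_f$ be given by \eqref{H} with $e_f(\lambda)$ in place of $\vol(w_\lambda)$.

\begin{theorem} Let $0<p<2$ and $A>1$, and let $f \in L^2(\R^n)$ have a real-valued Fourier transform.
\begin{enumerate}
\item[(a)] If $\widehat f$ is log-concave, and either $n \leq 2$ or $\widehat f$ is radial, then
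$$\omega_f \asymp H_f \asymp E_f.$$
\item[(b)] If each of the sets $\{s < \pm \widehat f \leq t\}$, $0<s<t$, is a union of at most $L$ convex sets, then
$$\omega_f \asymp H_f \asymp \overline H_f.$$
\item[(c)] If each of the sets $\{|\widehat f|>t\}$, $t>0$, is a union of at most $L$ convex sets, then
$$\omega^*_f \asymp H^*_f \asymp \overline H{}^*_f.$$
\end{enumerate}
The constants depend only on $n,p,A$ and $L$, and not on $f$.
\end{theorem}

Part (c) covers log-concave $\widehat f$ in all dimensions. Parts (b) and (c) cover every $\widehat f$ on the line with finitely many intervals of monotonicity. They also cover every nonincreasing function of $\max_i |\xi_i|$, with $L=2n$. Any $|\widehat f|$ can be rearranged into a function of this last kind, and this does not change $\overline H_f$ or $\overline H{}_f^*$. So these two are, up to constants, the best moduli valid on all of $L^2$ that depend only on the distribution of $|\widehat f|$. For $p=1$ we have $h_f(x) = \sqrt8\, \overline H_f(10x)$. In this restricted sense the suggestion in \cite{stein} is correct for $p=1$, although by Corollary 1 it fails for individual functions in every dimension $n \geq 2$.

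\subsection{Main Idea and Extensions.}
We describe the argument informally. If $\widehat u$ is a bump of height $\lambda$ on an ellipsoid of volume $V$, then $\|u\|_2 \sim \lambda V^{1/2}$ and $\|u\|_p \sim \lambda V^{1-1/p}$. These are the two expressions in \eqref{H}. Such a bump can reverse the sign of $\widehat f$, almost without affecting $D$ or $J$, provided $\widehat f$ is nearly constant on the ellipsoid. A thin curved level set only has room for a small ellipsoid, as in Knapp's example.

For the converse we start from the observation of \cite{stein} that $D$ and $J$ control $\widehat f - \widehat g$ wherever it is much smaller than $\widehat f$. They also do so wherever it is much larger. On the remaining set $|\widehat f - \widehat g|^2$ is comparable to $|\widehat f|^{2-q} |\widehat f - \widehat g|^q$ for every $q$, and the function $h_f$ comes from $q=0$. Since $f-g$ is essentially supported on a set of controlled measure, we may apply a restriction estimate with any exponent $r \leq 2$, whatever the value of $p$. This step is an uncertainty principle in the spirit of Donoho and Stark \cite{ds}; restriction estimates were used to strengthen such principles by Iosevich and Mayeli \cite{im}. We need $q<2$, which lies beyond the Stein--Tomas range, to sum over the level sets without loss.

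We do not claim that Theorem 1 is sharp for every $f$. For non-radial log-concave $\widehat f$ in dimension $n \geq 3$ we prove only the lower bound $E_f \preceq \omega_f$. The upper bound would follow from an extension of Lemma 2 below to all convex bodies.

\section{Proofs}
Throughout, $u=f-g$, $F = \widehat f$ and $U = \widehat u$. We write $d(\xi)$ and $j(\xi)$ for the nonnegative functions whose $L^2$ norms are $D$ and $J$.

\subsection{A Lemma.} The following is a variant of \cite[Lemma 1]{stein}.

\begin{lemma} Let $a,b \in \mathbb{C}$, $d = ||a|-|b||$ and $j = |\Imn \overline a b|/|a|$, with $j=0$ if $a=0$.
\begin{enumerate}
\item[(i)] We always have $|a-b| \leq d + 2\min\{|a|,|b|\}$.
\item[(ii)] If $|a-b| \leq \tau |a|$ with $0<\tau<1$, then $|a-b|^2 \leq d^2 + j^2/(1-\tau)$.
\item[(iii)] If $|a-b| \leq |a|$, then $|a-b| \leq d + \sqrt2 j$.
\end{enumerate}
\end{lemma}
\begin{proof}
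The right-hand side of (i) equals $|a|+|b|$. In (ii) and (iii) we may assume $a>0$ and $b \neq 0$. Then $\Rem b \geq 0$ and $|b| - \Rem b = j^2/(|b| + \Rem b)$. In (ii) we have $|b| \geq \Rem b \geq (1-\tau)a$, so that
$$ |a-b|^2 = d^2 + 2a(|b| - \Rem b) \leq d^2 + \frac{j^2}{1-\tau}.$$
For (iii) we use $|a-b| \leq d + ||b|-b|$ and $||b|-b|^2 = 2|b|(|b| - \Rem b) \leq 2j^2$.
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
We prove both estimates at once. Let $\mu = \sqrt{d^2+j^2}$ in the case of \eqref{main} and $\mu = d$ in the case of \eqref{mainstar}. Put $N = \|u\|_2$ and $\tau = 1-1/A$. We may assume $N > A\|\mu\|_2$; in particular $N, \varepsilon>0$.

\textit{The uncontrolled frequencies.} Let $B = \{|U| > \sqrt A \mu\}$. The integral of $|U|^2$ over the complement of $B$ is at most $A \|\mu\|_2^2 \leq N^2/A$, so
$$ \int_B |U|^2 \geq \tau N^2.$$
On $B$, Lemma 1(i) gives $|U| \leq A^{-1/2}|U| + 2|F|$. Since $1-A^{-1/2} \geq \tau/2$,
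\begin{equation} \label{up}
|U| \leq \frac{4}{\tau} |F| \qquad \mbox{on}~B.
\end{equation}
In the case of \eqref{main}, Lemma 1(ii) shows in addition that
\begin{equation} \label{down}
|U| > \tau |F| \qquad \mbox{on}~B.
\end{equation}

\textit{Truncation.} Define $W>0$ by
$$ N = C_1 \varepsilon W^{\gamma}, \qquad C_1 = \frac{4}{\sqrt{\tau(2-p)}}.$$
Let $s = \varepsilon W^{1/p}$ and split $u = v+z$ with $v = u 1_{|u|>s}$. Then
$$ \|z\|_2^2 \leq \int_0^s 2t \cdot \frac{\varepsilon^p}{t^p}\, dt = \frac{2}{2-p} \varepsilon^2 W^{2\gamma} = \frac{\tau N^2}{8}.$$
The set $\{|u|>s\}$ has measure at most $1/W$. With $\lambda = 2\tau^{-1} N W^{-1/2}$, H\"older's inequality gives
\begin{equation} \label{vr}
\|v\|_r \leq N W^{\frac12 - \frac1r} = \frac{\tau \lambda}{2} W^{1/r'}, \qquad 1 \leq r \leq 2.
\end{equation}
Let $B' = B \cap \{|\widehat z| \leq |U|/2\}$. The integral of $|U|^2$ over $B \setminus B'$ is at most $4\|z\|_2^2 \leq \tau N^2/2$. Therefore
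\begin{equation} \label{mass}
\int_{B'} |U|^2 \geq \frac{\tau N^2}{2} = \frac{\tau^3}{8} \lambda^2 W.
\end{equation}

\textit{Restriction.} On $B'$ we have $|U| \leq 2|\widehat v| \leq \tau\lambda$, by \eqref{vr} with $r=1$. Let $w = w_\lambda$ in the case of \eqref{main} and $w = w_\lambda^*$ in the case of \eqref{mainstar}. Then
$$ |U| \leq \frac{4\lambda}{\tau}\, w \qquad \mbox{on}~B'.$$
In the first case this follows from \eqref{up}, because \eqref{down} gives $|F| \leq \lambda$ on $B'$. In the second case it follows from \eqref{up} and $|U| \leq \lambda$. For every admissible pair $(q,r)$ we now obtain from \eqref{vr}
$$ \int_{B'} |U|^2 \leq \left(\frac{4\lambda}{\tau}\right)^{2-q} 2^q \int_{\R^n} w^{2-q} |\widehat v|^q \leq \frac{16}{\tau^2} \lambda^2 W^{q/r'} R_{q,r}(w).$$

\textit{Conclusion.} Comparison with \eqref{mass} yields $R_{q,r}(w) \geq (\tau^5/128) W^{\alpha}$. Since $1/\alpha \leq n+1$, it follows that
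$$ \vol(w) \geq V := \beta W, \qquad \beta = (\tau^5/128)^{n+1}.$$
By the definitions of $\lambda$ and $W$,
$$ N = \frac{\tau}{2\sqrt\beta}\, \lambda V^{1/2} \qquad \mbox{and} \qquad \lambda V^{1-1/p} = \frac{2C_1}{\tau} \beta^{1-1/p}\, \varepsilon.$$
Thus $N \leq CH_f(C\varepsilon)$ in the first case and $N \leq CH^*_f(C\varepsilon)$ in the second.
\end{proof}

\subsection{Proof of the Proposition}
\begin{proof}
By parts (i) and (iii) of Lemma 1,
$$ |U| \leq d + \sqrt2 j + \min\{|U|, 2|F|\} \, 1_{|U|>|F|}.$$
The squared $L^2$ norm of the last term is at most $4\int_{|F| \leq \lambda} |F|^2 + \int_{|U|>\lambda} |U|^2$. By the Hausdorff--Young inequality, the second integral is at most $\lambda^{2-p'}\varepsilon^{p'}$ if $p>1$, and it vanishes if $p=1$ and $\lambda \geq \varepsilon$. This proves \eqref{expl}. For \eqref{explstar} we use Lemma 1(i) outside $Z$, together with $\int_Z |U|^2 \leq |Z|^{2/p-1} \|U\|_{p'}^2$.
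\end{proof}

\subsection{A restriction estimate for convex bodies.}
We use three known results. The first is John's theorem \cite{john}: a convex body lies between an ellipsoid and its concentric dilate by $n$. In particular, a convex set of finite positive volume contains an open ellipsoid with at least $n^{-n}$ times that volume. For the other two, fix
$$ r' = 2 + \frac{8}{2n-1} \quad \mbox{and} \quad q = \frac{n-1}{n+1}\, r' \qquad \mbox{if}~n \geq 2,$$
and $q=r=1$ if $n=1$. In all cases $1 \leq q<2$ and $\alpha = 2/(n+1)$, so the pair is admissible.

Tao's restriction theorem \cite[Corollary 1.2 and Section 9]{tao}, which relies on \cite{tvv}, states that for $n\geq2$, $r'>2+4/n$ and $q = r'(n-1)/(n+1)$,
\begin{equation} \label{sphere}
\int_{\mathbb{S}^{n-1}} |\widehat v(\theta)|^q \, d\theta \leq C \|v\|_r^q.
\end{equation}
Sj\"olin's theorem \cite{sj} (see also \cite[Corollary 1.4]{frac}) states that for $n=2$, $r'>4$, $q=r'/3$ and every convex $\varphi \in C^2(\R)$,
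\begin{equation} \label{sjolin}
\int_{\R} |\widehat v(x,\varphi(x))|^q \, \varphi''(x)^{1/3} dx \leq C\|v\|_r^q,
\end{equation}
with $C$ independent of $\varphi$. Both apply to our exponents and, by density, to all $v \in L^1 \cap L^2$.

A \emph{cap} of a convex body $K$ is its intersection with a closed half-space. The union $K(\kappa)$ of all caps of volume at most $\kappa$ is known as the wet part of $K$, see \cite{bl}. The next proof uses the classical link between floating bodies and affine arclength, see \cite{sw}. Fourier inequalities with boundary weights on convex domains, and their relation to spherical restriction, are studied in \cite{bp}.

\begin{lemma} Let $K \subset \R^n$ be a ball, or any convex body if $n \leq 2$. For all $\kappa>0$,
$$ \int_{K(\kappa)} |\widehat v|^q \, d\xi \leq C_n \kappa^{\alpha} \|v\|_r^q, \qquad v \in L^1 \cap L^2.$$
\end{lemma}
\begin{proof}
For $n=1$ this follows from $|K(\kappa)| \leq 2\kappa$. Let $n \geq 2$. Since $\alpha = 1-q/r'$, the inequality is invariant under invertible affine maps of the variable $\xi$.

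\textit{The ball.} We may take the unit ball. A cap containing $\xi$ has height at least $1-|\xi|$ and thus volume at least $c(1-|\xi|)^{(n+1)/2}$. Hence $1-|\xi| \leq C\kappa^{\alpha}$ on $K(\kappa)$. Rescaling \eqref{sphere} gives, for $0<s \leq 1$,
$$ s^{n-1} \int_{\mathbb{S}^{n-1}} |\widehat v(s\theta)|^q d\theta \leq C s^{n-1-nq/r'} \|v\|_r^q = C s^{\frac{n-1}{n+1}} \|v\|_r^q \leq C\|v\|_r^q.$$
Integration in $s$ proves the claim.

\textit{Smooth epigraphs in the plane.} Let $\varphi \in C^\infty(\R)$ with $\inf \varphi''>0$. The line $y=mx-b$ cuts off the area $\int (mx-b-\varphi(x))_+dx$ from the epigraph of $\varphi$. Let $\Omega(\varphi,\kappa)$ be the set of points strictly above the graph that lie on a line cutting off area at most $\kappa$. We claim that
\begin{equation} \label{epi}
\int_{\Omega(\varphi,\kappa)} |\widehat v|^q \leq C\kappa^{2/3} \|v\|_r^q
\end{equation}
with an absolute constant. For $t>0$ let $b = b(t,m)$ be the value for which the area is $t$. The line meets the graph transversally above two points $x_1<x_2$, and $b,x_1,x_2$ are smooth in $(t,m)$. Put
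$$\ell = x_2-x_1, \qquad \delta_1 = m - \varphi'(x_1)>0, \qquad \delta_2 = \varphi'(x_2)-m>0.$$
Differentiating the area gives $\partial_t b = -1/\ell$ and $\partial_m b = (x_1+x_2)/2$. Differentiating $mx_i - b = \varphi(x_i)$ then gives $\partial_m x_i = \ell/(2\delta_i)$. The region cut off lies in the triangle bounded by the line and the tangents at $x_1$ and $x_2$. This triangle has area $\frac12 \ell^2 (1/\delta_1 + 1/\delta_2)^{-1}$, and so
$$ 0 < \partial_m^2 b = \frac{\ell}{4}\left( \frac{1}{\delta_1} + \frac{1}{\delta_2}\right) \leq \frac{\ell^3}{8t}.$$
The function $b$ grows superlinearly in $m$, because $\int_I (mx-b-\varphi(x))dx \leq t$ for every unit interval $I$. Its Legendre transform
$$ \varphi_t(x) = \max_{m \in \R} \left( mx - b(t,m) \right)$$
is therefore finite and smooth in $(t,x)$. Evaluating at the maximizing $m$, we have $\partial_t \varphi_t = 1/\ell$ and $\varphi_t'' = 1/\partial_m^2 b \geq 8t/\ell^3$. Hence
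$$ 0 < \partial_t \varphi_t \leq \frac12 t^{-1/3} (\varphi_t'')^{1/3}.$$
If $(x,y) \in \Omega(\varphi,\kappa)$, then $y \leq \varphi_\kappa(x)$. Also $y > \varphi_t(x)$ for small $t$: some disk centered at $(x,y)$ lies in the epigraph, and any line through or above $(x,y)$ cuts off at least half of it. Substituting $y = \varphi_t(x)$ and applying \eqref{sjolin} to each $\varphi_t$, we get
$$ \int_{\Omega(\varphi,\kappa)} |\widehat v|^q \leq \int_0^\kappa \int_{\R} |\widehat v(x,\varphi_t(x))|^q \, \partial_t \varphi_t(x) \, dx\, dt \leq C \|v\|_r^q \int_0^\kappa t^{-1/3} dt,$$
which is \eqref{epi}.

\textit{General epigraphs.} Let $K$ be a planar convex body. Then $K + [0,\infty)e_2$ is the epigraph of a lower semicontinuous convex function $\varphi$, equal to $+\infty$ outside a compact interval. Take the functions $\inf_{x'} (\varphi(x') + i|x-x'|^2)$, $i \in \mathbb{N}$, mollify them with a nonnegative even kernel at scale $1/i$, and add $x^2/i$. This gives smooth functions $\varphi^{(i)}$ with second derivative at least $2/i$. They converge to $\varphi$ pointwise and have a common minorant of quadratic growth. By dominated convergence, the area cut off by any fixed line converges as well. So each point of $\Omega(\varphi,\kappa)$ lies in $\Omega(\varphi^{(i)},2\kappa)$ for all large $i$, and Fatou's lemma gives \eqref{epi} for $\varphi$.

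\textit{Planar convex bodies.} By John's theorem we may assume that $K$ lies between the disks of radius $1$ and $2$ about the origin. An interior point $\xi$ of $K$ belonging to $K(\kappa)$ lies on the bounding line of a cap
$$ \Gamma = K \cap P, \qquad P = \{\zeta: \zeta \cdot \theta \geq \xi_0 \cdot \theta - \delta\},$$
of area at most $\kappa$. Here $|\theta|=1$, the point $\xi_0$ maximizes $\zeta\cdot\theta$ on $K$, and $0<\delta \leq 4$. The cap contains $\xi_0 + \frac{\delta}{4}(K-\xi_0)$ and hence a disk of radius $\delta/4$. Choose $\nu \in \{\pm e_1, \pm e_2\}$ with $\nu \cdot \theta \leq -1/2$. Then
$$ (K + [0,\infty)\nu) \cap P \subset \Gamma + [0,2\delta]\nu.$$
The right-hand side lies in a translate of $\Gamma + 8\Gamma = 9\Gamma$, so its area is at most $81\kappa$. Thus, apart from $\partial K$, the set $K(\kappa)$ is covered by four rotated sets of the form $\Omega(\varphi,81\kappa)$, one for each $\nu$. We conclude by \eqref{epi}.
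\end{proof}

\subsection{Two lemmas for the lower bounds.}
Let $\eta = 1/(10A)$. Fix a smooth function $0 \leq \psi \leq 1$, compactly supported in the open unit ball and equal to $1$ on a proportion at least $1-\eta^2$ of it. For an ellipsoid $Q$ let $\psi_Q$ be an affine copy of $\psi$ on $Q$. Its inverse Fourier transform satisfies
\begin{equation} \label{bump}
\|\check\psi_Q\|_p = C |Q|^{1-1/p}, \qquad C = C(n,p,A).
\end{equation}

\begin{lemma} Let $F$ be real-valued. Let $Q_k$ be finitely many disjoint ellipsoids and $a_k$ real numbers with $|F - a_k| \leq \eta |a_k|$ on $Q_k$. Define $g$ by $U = 2\sum_k a_k \psi_{Q_k}$. Then $J=0$ and
$$ \|f-g\|_2 - AD \geq \Sigma := \Big( \sum_k a_k^2 |Q_k| \Big)^{1/2}.$$
\end{lemma}
\begin{proof}
Since $\widehat g$ is real, $J=0$. Where $\psi_{Q_k}=1$ we have
$$ d = \big| |F| - |2a_k - F| \big| \leq 2|F-a_k| \leq 2\eta|a_k|.$$
The rest of $Q_k$ has measure at most $\eta^2|Q_k|$, and there $d \leq |U| \leq 2|a_k|$. Thus $D^2 \leq 8\eta^2\Sigma^2$, while $\|u\|_2^2 \geq 4(1-\eta^2)\Sigma^2$. The claim follows from $2\sqrt{0.99} - \sqrt8/10 \geq 1$.
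\end{proof}

\begin{lemma} Let $\rho>1$, $\lambda, V>0$ and $\lambda_k = \rho^{-k}\lambda$. Suppose that $m_k \geq 0$ and $\sum_{k \geq 0} \lambda_k^2 m_k \geq \lambda^2 V$. Then there are a finite set $I$ and numbers $0<s_k \leq m_k$, $k \in I$, such that
$$ \sum_{k \in I} \lambda_k^2 s_k \geq \frac{\lambda^2V}{4} \qquad \mbox{and} \qquad \Big\| \sum_{k \in I} \pm \lambda_k \check\psi_{Q_k} \Big\|_p \leq C \lambda V^{1-1/p}$$
for all signs and all ellipsoids with $|Q_k| = s_k$. Here $C = C(n,p,A,\rho)$.
\end{lemma}
\begin{proof}
Let $s_k = \min\{m_k, \rho^{2k}V\}$. We still have $\sum \lambda_k^2 s_k \geq \lambda^2V$, since any term that was changed now equals $\lambda^2 V$. The indices with $s_k < (1-\rho^{-2})V/2$ contribute at most $\lambda^2V/2$. Among the others we choose a finite set $I$ contributing at least $\lambda^2V/4$. Using the upper bound on $s_k$ if $p \geq 1$ and the lower bound if $p<1$, we get
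$$ \lambda_k s_k^{1-1/p} \leq C \rho^{-k \min\{1,\, 2/p-1\}} \lambda V^{1-1/p}, \qquad k \in I.$$
Now use \eqref{bump} and the subadditivity of $\|\cdot\|_p^{\min\{1,p\}}$, and sum the geometric series.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Theorem 1 gives $\omega_f \preceq H_f \leq \overline H_f$ and $\omega_f^* \preceq H_f^* \leq \overline H{}_f^*$. It remains to prove $H_f \preceq E_f \preceq \omega_f$ in (a), $\overline H_f \preceq \omega_f$ in (b), and $\overline H{}^*_f \preceq \omega^*_f$ in (c). In all our examples $f-g$ is a Schwartz function, so $g \in L^1 \cap L^2$ whenever $f \in L^1 \cap L^2$.

\textit{Part (a), upper bound.} We may assume that $f \neq 0$ and, after a change on the boundary of its support, that $F$ is upper semicontinuous. Then $F$ attains its maximum $M$, and $K_t = \{F \geq t\}$ is a convex body for $0<t<M$.

Suppose first that $\lambda<M$. Let $k \geq 1$ and $\xi \in K_{2^{-k}\lambda} \setminus K_\lambda$. By separation there are a vector $\theta$ and a point $\xi_0 \in K_\lambda$ such that
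$$ \xi \cdot \theta > \max_{\zeta \in K_\lambda} \zeta \cdot \theta = \xi_0 \cdot \theta.$$
Consider the cap $\Gamma = K_{2^{-k}\lambda} \cap \{\zeta : \zeta\cdot\theta \geq \xi\cdot\theta\}$. The convex set $\xi_0 + (\Gamma - \xi_0)/k$ does not meet $K_\lambda$. On it, log-concavity gives
$$ \lambda > F \geq \lambda^{1-1/k} (2^{-k}\lambda)^{1/k} = \lambda/2.$$
By John's theorem, $|\Gamma| \leq \kappa_k := (kn)^n e_f(\lambda)$. We have shown that
$$ K_{2^{-k}\lambda} \setminus K_\lambda \subset K_{2^{-k}\lambda}(\kappa_k).$$
The set $\{F = \lambda\}$ is contained in $\partial K_\lambda$ and has measure zero. Since $q<2$, Lemma 2 yields
$$ R_{q,r}(w_\lambda) \leq C \sum_{k \geq 1} 2^{-(k-1)(2-q)} \kappa_k^{\alpha} \leq C e_f(\lambda)^{\alpha}.$$
Thus $V \leq \vol(w_\lambda)$ implies $V/C \leq e_f(\lambda)$. Passing from $(\lambda,V)$ to $(\lambda,V/C)$ changes $\lambda V^{1/2}$ and $\lambda V^{1-1/p}$ only by constant factors.

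Now suppose that $\lambda \geq M$. Contraction by $1/k$ about a maximum point maps $K_{2^{-k}M}$ into $K_{M/2}$, so $|K_{2^{-k}M}| \leq (kn)^n e_f(M)$. If $V \leq \vol(w_\lambda)$, then
$$ \lambda^2 V \leq \int F^2 \leq \sum_{k \geq 1} 4^{1-k} M^2 (kn)^n e_f(M) = C_2 M^2 e_f(M).$$
Put $V' = \lambda^2V/(C_2M^2)$. Then $V/C_2 \leq V' \leq e_f(M)$ and $M (V')^{1/2} = C_2^{-1/2} \lambda V^{1/2}$. Consequently
$$ M (V')^{1-1/p} = M (V')^{1/2} (V')^{-\gamma} \leq C\lambda V^{1-1/p},$$
and we may pass from $(\lambda,V)$ to $(M,V')$. The two cases together give $H_f \preceq E_f$.

\textit{Part (a), lower bound.} This step applies to log-concave $F$ in every dimension. Let $0<V \leq e_f(\lambda)$ and $\lambda V^{1-1/p} \leq x$. There is an ellipsoid of volume $V/2$, with center $\xi_0$ say, on which $\lambda/2 \leq F \leq \lambda$. If $\xi_0 \pm \zeta$ belong to it, then concavity of $\log F$ gives
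$$ F(\xi_0 \pm \eta\zeta) \geq 2^{-\eta} F(\xi_0) \qquad \mbox{and} \qquad F(\xi_0 + \eta\zeta) F(\xi_0 - \eta\zeta) \leq F(\xi_0)^2.$$
So $2^{-\eta} \leq F/F(\xi_0) \leq 2^{\eta}$ on the concentric ellipsoid $Q$ of volume $\eta^n V/2$. In particular $|F - F(\xi_0)| \leq \eta F(\xi_0)$ on $Q$. Lemma 3 and \eqref{bump} give $\omega_f(Cx) \geq c\lambda V^{1/2}$, and hence $E_f \preceq \omega_f$.

\textit{Part (b).} Let $\lambda^2V \leq \int_{|F| \leq \lambda} F^2$ and $\lambda V^{1-1/p} \leq x$. Take $\rho = 1+\eta$ and $\lambda_k = \rho^{-k}\lambda$. The set $S_k = \{\lambda_{k+1} < |F| \leq \lambda_k\}$ is a union of at most $2L$ convex sets, on each of which $F$ has constant sign. If $|S_k|>0$, one of them contains an ellipsoid of volume $m_k = |S_k|/(2Ln^n)$; otherwise put $m_k=0$. On this ellipsoid $|F-a_k| \leq \eta|a_k|$, where $a_k = \pm\lambda_k$. Moreover,
$$ \sum_{k \geq 0} \lambda_k^2 m_k \geq \frac{\lambda^2 V}{2Ln^n}.$$
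Apply Lemma 4 with $V/(2Ln^n)$ in place of $V$, and shrink the ellipsoids with $k \in I$ to volume $s_k$. They are disjoint, so Lemma 3 gives $\omega_f(Cx) \geq c\lambda V^{1/2}$.

\textit{Part (c).} Let $\lambda^2 V \leq \int \min\{|F|,\lambda\}^2$ and $\lambda V^{1-1/p} \leq x$. Take $\lambda_k = 2^{-k}\lambda$ and $T_k = \{|F|>\lambda_{k+1}\}$. Then $\min\{|F|,\lambda\}^2 \leq \sum_{k \geq 0} \lambda_k^2 1_{T_k}$. If $|T_k|>0$, then $T_k$ contains an ellipsoid of volume $m_k = |T_k|/(Ln^n)$. Lemma 4, applied with $V/(Ln^n)$, provides ellipsoids $Q_k \subset T_k$ such that $P = \sum_{k \in I} \lambda_k \psi_{Q_k}$ satisfies
$$ \|\check P\|_p \leq Cx \qquad \mbox{and} \qquad \|P\|_2^2 \geq \sum_{k \in I} \lambda_k^2 \|\psi_{Q_k}\|_2^2 \geq c\lambda^2V.$$
Here we used that the summands are nonnegative. At each point only indices with $\lambda_k < 2|F|$ contribute, so $0 \leq P \leq 4|F|$. Define $g$ by $U = i\eta P$. Where $P \neq 0$,
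$$ d = \sqrt{F^2 + \eta^2P^2} - |F| \leq \frac{\eta^2P^2}{2|F|} \leq 2\eta|U|,$$
and $d=0$ elsewhere. Hence $AD \leq \|u\|_2/5$ and $\omega_f^*(Cx) \geq c\lambda V^{1/2}$.
\end{proof}

\subsection{Proof of the Corollaries}
\begin{proof}[Proof of Corollary 1]
Both Fourier transforms are radial and log-concave with maximum $1$, so $\omega_f \asymp E_f$. We have $e_f(\lambda) \leq e_f(1)$ for $1 \leq \lambda \leq 2$ and $e_f(\lambda) = 0$ for $\lambda>2$. For $\lambda \leq 1$ the set $\{\lambda/2 \leq F \leq \lambda\}$ is a spherical shell, of outer radius $R$ and thickness $\delta$ say. An ellipsoid in the shell is separated from the inner ball by a hyperplane, so it lies in a cap of height $\delta$. Conversely, such a cap contains an ellipsoid of comparable volume. Thus
$$ e_f(\lambda) \sim \delta^{\frac{n+1}{2}} R^{\frac{n-1}{2}}.$$

In case (1), $R \sim 1$ and $\delta \sim \lambda^{1/a}$. Hence $e_f(\lambda) \sim \lambda^b$ for $\lambda \leq 1$, where $b = (n+1)/(2a)$. Note that $\sigma = (1+b/2)/(1+b/p')>1$. If $V \leq e_f(\lambda)$ and $\lambda V^{1/p'} \leq x$, then
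$$ \lambda V^{1/2} = \left(\lambda V^{1/p'}\right)^{\sigma} \left( V\lambda^{-b}\right)^{(\sigma-1)/b} \leq Cx^\sigma.$$
The choice $\lambda^{1+b/p'} = x$, $V = c\lambda^b$ gives the reverse inequality.

In case (2), $R \sim (\log 2/\lambda)^{1/2}$ and $\delta \sim 1/R$. Hence $e_f(\lambda) \sim (\log 2/\lambda)^{-1/2}$ for $\lambda \leq 1$. Let $x$ be small, $V \leq e_f(\lambda)$ and $\lambda V^{1-1/p} \leq x$. If $\lambda \leq \sqrt x$, then $V \leq C(\log 1/x)^{-1/2}$. If $\lambda > \sqrt x$, then $V^{1-1/p} \leq \sqrt x$; as $V$ is bounded, this forces $p>1$ and $V \leq x^{p'/2}$. In both cases \eqref{gamma} gives
$$ \lambda V^{1/2} \leq Cx(\log 1/x)^{-\gamma/2}.$$
The choice $V = c(\log 1/x)^{-1/2}$, $\lambda = xV^{1/p-1}$ gives the reverse inequality.

For $\omega_f^*$ we use Theorem 2(c). The integral $\int (w_\lambda^*)^2$ is nonincreasing in $\lambda$ and is comparable to $(\log 1/\lambda)^{n/2}$ for $\lambda \leq 1/2$. Pairs with $\lambda < x^2$ therefore have $\lambda V^{1/2} \leq Cx$. Pairs with $\lambda \geq x^2$ have $V \leq C(\log 1/x)^{n/2}$, and so $\lambda V^{1/2} \leq Cx(\log 1/x)^{n\gamma/2}$ by \eqref{gamma}. The choice $V = c(\log 1/x)^{n/2}$, $\lambda = xV^{1/p-1}$ shows that this is sharp.
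\end{proof}

\begin{proof}[Proof of Corollary 2]
Apply \eqref{explstar} with $Z$ the ball of radius $R$ about the origin. This gives
$$ \|f-g\|_2 \leq D + CR^{n/2-k} + CR^{n\gamma} \|f-g\|_p,$$
and we choose $R$ so that $R^{n/p'-k} = \|f-g\|_p$.

For sharpness take the Bessel kernel $f \in L^1 \cap L^2$ with $F(\xi) = (2+2|\xi|^2)^{-k/2}$. Let $R \geq 1$, and let $Q$ be the ball of radius $cR$ about a point $\xi_0$ with $|\xi_0|=R$. If $c = c(k,A)$ is small, then $|F - F(\xi_0)| \leq \eta F(\xi_0)$ on $Q$. Lemma 3 and \eqref{bump} give a function $g$ with
$$ J = 0, \qquad \|f-g\|_p \sim R^{n/p'-k}, \qquad \|f-g\|_2 - AD \geq c' R^{n/2-k}.$$
Letting $R \to \infty$ rules out any larger exponent.
\end{proof}

\end{document}
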